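# PERIODIC TURNPIKES OF OPTIMAL CONTROL PROBLEMS WITH A SMALL SWITCHING COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonlinear optimal control problems with compact constraints, whose relaxed turnpike is an interior steady state maintained by a mixture of two control values. Controls are piecewise constant, and each switching costs $\varepsilon$. We assume a Kalman condition and a quadratic dissipativity condition of some order $k\ge1$ for the relaxed problem. For every sufficiently small $\varepsilon>0$, we prove that there is exactly one optimal periodic orbit, and that it has two switchings per period. Under a reachability assumption, every optimal pair on $[0,T]$ satisfies an exponential turnpike estimate around a two-switch periodic pair, whose period is within $O(1/T)$ of the optimal one. The state dimension and the order $k$ are arbitrary. The main tool is a stability inequality for pulse trains that is uniform in the number of pulses.

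**Mathematics Subject Classification.** 49J15, 49N20, 93C30.

## 1. INTRODUCTION

On a long journey, a driver keeps to the highway and to the most economical speed. Suppose that the pedal has only two positions, and that neither holds this speed. The driver must then alternate between them, and each change has a small price. One expects the best plan to be a steady rhythm of one push and one release. We prove this for a large class of control systems.

Turnpike theory began in economics [6]. Exponential estimates around steady states were obtained in [17, 22], and the link with dissipativity is studied in [7]. See [23] for a survey. Lou and Wang [12] treated nonconvex control costs by relaxation. For the system and cost

$$\dot x(t)=Ax(t)+\int Bu\,\sigma(t)(du),\qquad \int_0^T dt\int\big(f(x(t))+g(u)\big)\,\sigma(t)(du),$$

with $f$ strictly convex, they gave conditions for integral, mean square and exponential turnpike properties. Their turnpike is a pair $(x^*,\theta^*)$, where $\theta^*$ is a probability measure on the controls. In their Example 7.1, $\theta^*$ has two atoms and the classical problem has no solution. Such a turnpike can be followed only by switching infinitely fast. The relaxed theory does not say what replaces it when switching has a price.

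Several lines of work bear on this question. Rounding [19] and total variation penalties [4] produce nearly optimal controls, but do not identify the optimal switching pattern. The mixed-integer turnpike theorems of [8, 10] concern constant integer controls. Periodic turnpikes are known when the data are periodic [21, 25], or when dissipativity with respect to a periodic orbit is assumed [26]. For autonomous planar systems, periodic optimality can be obtained from the topology of the plane [2].

The closest results come from the calculus of variations. Müller [14] proved exact periodicity of minimizers for a singularly perturbed functional that corresponds to a single integrator; see also [5]. Giuliani, Lebowitz and Lieb [9] proved simple periodicity for quadratic energies with completely monotone kernels, and for short range perturbations of them. These proofs use reflections, which are not available for general oscillatory or nonlinear systems.

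Let $K\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be compact. The set $U$ may be finite. Let $F$ and $L$ be of class $C^\infty$ on $\mathbb R^n\times\mathbb R^m$. A pair $(x(\cdot),u(\cdot))$ is *admissible* if $u$ is piecewise constant and

$$\dot x(t)=F(x(t),u(t)),\qquad x(t)\in K,\quad u(t)\in U. \tag{1.1}$$

An *arc* is an interval of constancy of $u$. With $N(u)$ the number of arcs in $[0,T]$, set

$$J_T^\varepsilon(x,u)=\int_0^TL(x(t),u(t))\,dt+\varepsilon N(u).$$

**Problem $P_\varepsilon(x_0,T)$:** Minimize $J^\varepsilon_T$ over the admissible pairs with $x(0)=x_0$.

An optimal pair is denoted by $(\bar x_T,\bar u_T)$, and $x_0$ ranges over a compact set $X$. The *mean cost* of a periodic pair is the mean of $L$ plus $\varepsilon$ times the number of switchings per unit time. A *pulse pair* is a periodic admissible pair with exactly two switchings per period.

**Definition 1.1** (Mean Square Turnpike Property). The problem has this property at an orbit $\mathcal O$ if

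$$\frac1T\int_0^T\operatorname{dist}(\bar x_T(t),\mathcal O)^2\,dt\le \frac CT$$

for all optimal pairs, with $C$ independent of $T>0$ and $x_0\in X$.

**Definition 1.2** (Exponential Turnpike Property). Let $(x^\tau,u^\tau)$ be pulse pairs of period $\tau$, defined for $\tau$ near $\tau_\varepsilon$. The problem has this property if there are $C_*,\lambda_*>0$, independent of $T>0$ and $x_0\in X$, such that each optimal pair admits a period $\tau_T$ and a phase $t_T$ with

$$|\tau_T-\tau_\varepsilon|\le C_*/T \tag{1.2}$$

and, for all $t\in[0,T]$,

$$|\bar x_T(t)-x^{\tau_T}(t-t_T)|+\int_t^{\min(t+1,T)}|\bar u_T(s)-u^{\tau_T}(s-t_T)|\,ds\le C_*\big(e^{-\lambda_*t}+e^{-\lambda_*(T-t)}\big). \tag{1.3}$$

Our assumptions concern only the relaxed problem. They are a controllable two-atom equilibrium (A1), quadratic dissipativity in a normal form of order $k$ (A2), and reachability (A3). For each sufficiently small fixed $\varepsilon$, we prove that a pulse pair is the unique optimal periodic pair up to a time shift, and that both turnpike properties hold (Theorems 5.3 and 6.1). Periodicity is thus a conclusion: the data are autonomous, and all switching patterns compete. To our knowledge, this is new even for general linear systems with a quadratic cost and one on-off input.

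**Remark 1.3.** In general one cannot take $\tau_T=\tau_\varepsilon$, and the rate in (1.2) is sharp. See Example 7.3.

Section 2 states the assumptions. Section 3 solves a limit problem for a chain of integrators, and Section 4 constructs the pulse pairs. Sections 5 and 6 prove the two turnpike properties. Examples and remarks follow in Sections 7 and 8.

## 2. RELAXED OPTIMIZATION PROBLEM

As in [12], the static problem is to minimize $\int L(x,u)\,\theta(du)$ over $x\in K$ and probability measures $\theta$ on $U$, subject to $\int F(x,u)\,\theta(du)=0$.

**(A1)** There is a feasible pair $(x^*,\theta^*)$ with $x^*\in\operatorname{int}K$ and $\theta^*=(1-\alpha)\delta_{u_0}+\alpha\delta_{u_1}$, where $0<\alpha<1$. Each $u_i$ is an isolated point or an interior point of $U$. The pair

$$A=\int F_x(x^*,u)\,\theta^*(du),\qquad b=F(x^*,u_1)-F(x^*,u_0)$$

is controllable.

Put $I^*=\int L(x^*,u)\,\theta^*(du)$, $v_0=-\alpha$ and $v_1=1-\alpha$. The *type* $i\in\{0,1\}$ of $u\in U$ is the index of the nearer atom, with ties resolved by $i=0$. We write $w=u-u_i$.

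**(A2)** There are $k\in\{1,\dots,n\}$, a smooth function $S$, and smooth global coordinates $(z,\eta)\in\mathbb R^k\times\mathbb R^{n-k}$ centered at $x^*$, with the following properties on $K\times U$. Writing $\rho=|(z_1,\eta,w)|$, the system has the form

$$\begin{aligned}\dot z_j&=z_{j+1}+O(|w|),\qquad j<k,\\ \dot z_k&=v_i+O(|z|+|\eta|+|w|),\\ \dot\eta&=A_0\eta+b_0z_1+O(|w|+\rho^2).\end{aligned} \tag{2.1}$$

The function $L^*=L-I^*+\langle\nabla S,F\rangle$ satisfies

$$L^*\ge c\rho^2,\qquad L^*=\beta z_1^2+Q_i(\eta,w)+O(\rho^3), \tag{2.2}$$

where $c,\beta>0$ and $Q_0,Q_1$ are positive definite quadratic forms.

Since $L^*\ge0$, the pair $(x^*,\theta^*)$ solves the static problem. The order $k$ is the number of integrations between the switching and the cost. In the coordinates (2.1), the $\eta$-rows of $(A,b)$ contain only the blocks $b_0$ and $A_0$. Hence $(A_0,b_0)$ is controllable by the Hautus test.

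The next proposition verifies (A2) for two main classes. It is proved in Appendix A.

**Proposition 2.1.** *Let (A1) hold.*

1. *(Nonlinear switched systems.) Suppose that $U$ is finite and that, for some smooth $S$ and $c>0$,*
$$L-I^*+\langle\nabla S,F\rangle\ge c\,(|x-x^*|^2+|w|^2)\quad\text{on }K\times U.$$
*Then (A2) holds with $k=1$.*

2. *(Linear systems.) Let $F=Ax+Bu$ and $L=f(Yx)+g(u)$, where $Y$ is a matrix and the Hessian of $f$ is everywhere positive definite. Suppose that:*
   - *$Y^\top\nabla f(Yx^*)+A^\top\psi^*=0$ for some $\psi^*$;*
   - *$g(u)+\langle\psi^*,Bu\rangle$ is minimal on $U$ exactly at $u_0$ and $u_1$, with positive definite Hessian at each interior atom;*
   - *if $\omega\in\mathbb R$, $(x,v)\in\mathbb C^n\times\mathbb C$, $\mathrm i\omega x=Ax+bv$ and $Yx=0$, then $x=0$.*

   *Then (A2) holds with $k=\min\{j\ge1: YA^{j-1}b\ne0\}$.*

The costs of [12] correspond to $Y=I$, for which the last condition is automatic. No condition is imposed on the spectrum of $A$.

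We use the strict Kalman–Yakubovich–Popov lemma in the following form. It reduces to [18, Theorems 1 and 2] after a feedback that moves the eigenvalues of $\mathcal A$ off the unit circle or the imaginary axis.

**Lemma 2.2.** *Let $(\mathcal A,\mathcal B)$ be controllable. Let $H(\xi,\nu)$ be a real quadratic form, extended to a Hermitian form.*

1. *Suppose $H>0$ at all nonzero solutions of $e^{\mathrm i\vartheta}\xi=\mathcal A\xi+\mathcal B\nu$, $\vartheta\in\mathbb R$. Then $H+P(\mathcal A\xi+\mathcal B\nu)-P(\xi)$ is positive definite for some real quadratic form $P$.*
2. *Suppose $H>0$ at all nonzero solutions of $\mathrm i\omega\xi=\mathcal A\xi+\mathcal B\nu$, $\omega\in\mathbb R$, and $H(0,\nu)>0$ for $\nu\neq0$. Then $H+\langle\nabla P(\xi),\mathcal A\xi+\mathcal B\nu\rangle$ is positive definite for some real quadratic form $P$.*

## 3. LIMIT SWITCHING PROBLEM

Set

$$\Gamma=\sum_{j\ne0}\frac{\sin^2(\pi j\alpha)}{(\pi j)^2(2\pi j)^{2k}},\qquad \kappa=k\Gamma,\qquad \lambda_0=(2k+1)\Gamma,\qquad \Phi(\tau)=\Gamma\tau^{2k}+\frac{2\kappa}{\tau}-\lambda_0 .$$

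The function $\Phi$ is convex on $(0,\infty)$ and tends to infinity at both ends. Moreover, $\Phi(1)=\Phi'(1)=0<\Phi''(1)$.

Consider the chain of integrators

$$z'=Zz+ve_k,\qquad Zz=(z_2,\dots,z_k,0),\qquad v\in\{v_0,v_1\}. \tag{3.1}$$

A *path* consists of an initial point and a list of $N\ge1$ arcs. Each arc has a length and a type $i$, and $v=v_i$ on it. Lengths may vanish, and successive types may agree. The end points of the arcs are the *nodes*. All nodes except the first and the last are *interior*. The *excess* of a path is

$$\mathcal E=\int(z_1^2-\lambda_0)\,dt+\kappa N .$$

It is additive under concatenation. Cutting an arc in two raises it by $\kappa$.

A path of length $T>0$ is *closed* if $z(T)=z(0)$. We then extend it periodically. In this case $v=\chi_E-\alpha$ almost everywhere, where $E\subset\mathbb R/T\mathbb Z$ has measure $\alpha T$ and is a union of $p\ge1$ disjoint nondegenerate closed intervals. Clearly $N\ge2p$. Define

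$$\hat v(\omega)=\frac1T\int_0^Tv\,e^{-\mathrm i\omega t}dt,\qquad \Sigma_v[\phi]=\sum_{\omega\in(2\pi/T)\mathbb Z\setminus\{0\}}\phi(\omega)|\hat v(\omega)|^2 .$$

The *regular wave* of period $\tau$ equals $v_1$ on $[0,\alpha\tau)$ and $v_0$ on $[\alpha\tau,\tau)$. For this wave the sum is

$$\Sigma_\tau[\phi]=\sum_{j\ne0}\phi(2\pi j/\tau)\frac{\sin^2(\pi j\alpha)}{(\pi j)^2}.$$

Extremal properties of regular waves, and their proof by counting zeros, belong to the theory of periodic perfect splines [3, 15]. We prove the version that we need. The Jordan curve argument follows an idea of Mallet-Paret and Smith [13].

**Lemma 3.1.** *For a closed path, with $\tau=T/p$, one has $\Sigma_v[e^{-s\omega^2}]\ge\Sigma_\tau[e^{-s\omega^2}]$ for all $s>0$.*

*Proof.* We use Sturm's theorem for the heat equation on a circle (see [1, 16]). If a nonzero step function $\varphi$ has $r$ sign changes around the circle, then $e^{s\Delta}\varphi$ has at most $r$ zeros, counted with multiplicity.

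By compactness, the functional

$$\Sigma_v[e^{-s\omega^2}]=T^{-1}\langle\chi_E,e^{s\Delta}\chi_E\rangle-\alpha^2$$

has a minimizer $E$ among unions of at most $p$ intervals of total measure $\alpha T$. Suppose that $E$ has $q\le p$ components, and put $h=e^{s\Delta}\chi_E$.

By the Lagrange multiplier rule, $h$ takes one value $\mu\in(0,1)$ at all $2q$ end points. Sturm's theorem, applied to $\chi_E-\mu$, shows that these are all the zeros of $h-\mu$ and that they are simple. Up to a finite set, $E$ is therefore $\{h>\mu\}$ or $\{h<\mu\}$.

Suppose $d$ is not a period of $E$, and let $\varphi=\chi_E(\cdot+d)-\chi_E$. Outside a finite set, the product of $\varphi$ and $e^{s\Delta}\varphi=h(\cdot+d)-h$ has one strict sign on $\{\varphi\ne0\}$. So $e^{s\Delta}\varphi$ has at least as many distinct zeros as $\varphi$ has sign changes. By Sturm's theorem all its zeros are simple. In other words,

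$$(h,h')(t+d)\ne(h,h')(t)\qquad\text{for all }t.$$

Hence, over one minimal period of $E$, the map $t\mapsto(h-\mu,h')$ is a Jordan curve that avoids the origin. It crosses the positive vertical half-axis once for each component of $E$ in this period, always transversally and in the same direction. The winding number of a Jordan curve is $0$ or $\pm1$, so there is only one such component.

Thus the minimizer is a translate of the regular wave of period $T/q\ge\tau$. Finally, $\Sigma_\tau[e^{-s\omega^2}]$ increases with $\tau$. $\square$

The following inequality is the main tool. Its last term measures the failure of periodicity, with a constant independent of the number of pulses. Let

$$\phi_0(\omega)=e^{-2|\omega|}(1-\cos\omega).$$

**Theorem 3.2.** *There is $c_k>0$ such that every closed path satisfies*

$$\mathcal E\ \ge\ \kappa(N-2p)+T\bar z^2+T\Phi(\tau)+c_k\tau^{2k}\,T\,\Sigma_v[\phi_0(\tau\omega)]\ \ge\ 0, \tag{3.2}$$

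*where $\tau=T/p$ and $\bar z$ is the mean of $z_1$.*

*Proof.* For $\omega\ne0$ and $|\arg y|<\pi/4$,

$$\omega^{-2k}=\int_0^\infty\frac{s^{k-1}}{(k-1)!}e^{-s\omega^2}ds,\qquad e^{-y|\omega|}=\int_0^\infty\frac{y\,e^{-y^2/(4s)}}{2\sqrt\pi\,s^{3/2}}e^{-s\omega^2}ds .$$

The second formula is classical for $y>0$ and extends by analyticity. Taking $y=2$ and $y=2+\mathrm i$, we obtain

$$\phi_0(\omega)=\int_0^\infty m(s)e^{-s\omega^2}ds,\qquad |m(s)|\le2s^{-3/2}e^{-3/(4s)},$$

with $m$ real. Choose $c_k>0$ such that $c_k|m(s)|\le s^{k-1}/(k-1)!$ for all $s>0$. Then $\omega^{-2k}-c_k\phi_0(\omega)$ is a nonnegative mixture of Gaussians. By scaling, so is $\omega^{-2k}-c_k\tau^{2k}\phi_0(\tau\omega)$.

Since $\phi_0$ vanishes on $2\pi\mathbb Z$, Lemma 3.1 gives

$$\Sigma_v[\omega^{-2k}]-c_k\tau^{2k}\Sigma_v[\phi_0(\tau\omega)]\ge\Sigma_\tau[\omega^{-2k}]=\Gamma\tau^{2k}.$$

Parseval's identity reads $\int_0^Tz_1^2=T\bar z^2+T\Sigma_v[\omega^{-2k}]$, and (3.2) follows. $\square$

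With the Poisson kernel $\mathcal P_\tau(t)=\tau/(\pi(\tau^2+t^2))$, we also have

$$T\,\Sigma_v[\phi_0(\tau\omega)]=\frac12\int_0^TR_v^2\,dt,\qquad R_v=\mathcal P_\tau*\big(v(\cdot+\tau)-v\big). \tag{3.3}$$

Let $z^0(\cdot)$ be the periodic solution of (3.1) for the regular wave of period $1$, with $\bar z=0$. One period of it has excess zero. Put $z^*=z^0(0)$, and note that $z^0(\alpha)\ne z^*$.

A *cycle* is an arc of type $1$ followed by an arc of type $0$. A *string* is a concatenation of cycles. The *data* of a cycle are its initial point $z$ and its lengths $a=(a_1,a_0)$. Its final point is denoted by $\Pi(z,a)$. One period of $z^0$ has data $(z^*,a^*)$, where $a^*=(\alpha,1-\alpha)$.

Let $(\mathcal A,\mathcal B)$ be the derivative of $\Pi$ at $(z^*,a^*)$, so that $\mathcal A=e^Z$. In a string of $k$ such cycles, moving the $k$ middle nodes moves the final point in the directions $e^{(j-\alpha)Z}e_k$, $1\le j\le k$. These are independent by Vandermonde's determinant. Thus $(\mathcal A,\mathcal B)$ is controllable.

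**Lemma 3.3.**

1. *For small $\delta$, any two points within $\delta$ of $z^*$ are joined by a string of $k$ cycles with excess $O(\delta)$. Every path with both ends within $\delta$ of $z^*$ has $\mathcal E\ge-C\delta$.*
2. *Any two points of a ball $\{|z|\le r\}$ are joined by a path whose length and excess are at most $C(r)$.*
3. *Every path has $\mathcal E\ge-C_0$. If a path of length at least $1$ has $\mathcal E\le M$, then $|z|$, the number of arcs in a unit interval, and the excess of each subpath are at most $C(M)$.*

*Proof.* The first assertion of (1) follows from the implicit function theorem. For the second, close the path and use (3.2).

For (2), pass through the origin by time-optimal controls with values in $[v_0,v_1]$. These are bang-bang with at most $k-1$ switchings, and their duration is locally bounded [11].

For (3), on a unit interval $I=[t_0,t_0+1]$ we have $z(t)=e^{(t-t_0)Z}z(t_0)+O(1)$. Hence

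$$\max_I|z|\le C(1+\|z_1\|_{L^2(I)}). \tag{3.4}$$

So there is $r$ such that $\int(z_1^2-\lambda_0)\ge-\lambda_0$ over any interval on which $|z|>r$. The part of a path between its first and last visits to $\{|z|\le r\}$ can be closed by (2), and so has excess at least $-C(r)$. This gives $C_0$.

If $\mathcal E\le M$, each subpath consequently has excess at most $M+2C_0+2\kappa$. The remaining bounds follow from this and (3.4). $\square$

**Lemma 3.4.**

1. *For each $\delta>0$ there is $\gamma>0$ with the following property. A path with $\mathcal E\le\gamma$ and both ends within $\gamma$ of $z^*$ is a string of cycles whose data are within $\delta$ of $(z^*,a^*)$.*
2. *For all $\delta,M>0$ there is $T_0$ such that a path of length at least $T_0$ with $\mathcal E\le M$ has an interior node where $|z-z^*|<\delta$.*

*Proof.*

**Step 1.** Consider closed paths $(z^{(j)},v^{(j)})$ with bounded excess and lengths $T_j\to\infty$. By (3.2), $\tau_j\to1$. Suppose that $R_{v^{(j)}}\to0$ in $L^2_{\rm loc}(\mathbb R)$. We claim that a subsequence converges to a translate of $z^0$.

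By Lemma 3.3(3), along a subsequence, $z^{(j)}\to z$ locally uniformly and $v^{(j)}\to v$ in $L^1_{\rm loc}$. The limit $z$ is bounded, and $v$ has locally finitely many jumps. Moreover, $\mathcal P_1*(v(\cdot+1)-v)=0$.

The Poisson integral of $v(\cdot+1)-v$ therefore vanishes at all heights at least $1$. Being harmonic, it vanishes identically. So $v$ has period $1$. Then $z(\cdot+1)-z$ is a bounded polynomial, hence constant, and the constant is zero because $z$ is bounded.

Regard one period of $z$, starting at a jump and without superfluous nodes, as a closed path. By lower semicontinuity and Lemma 3.3(3), the excess of any number of periods is bounded above. Thus one period has $\mathcal E\le0$. Now (3.2) gives $p=1$ and $\bar z=0$, which proves the claim.

**Step 2.** Suppose (2) fails, and take counterexamples with lengths $T_j\to\infty$. Close them by Lemma 3.3. By (3.2) and (3.3), the integrals of $R_{v^{(j)}}^2$ over a period are bounded.

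Each original path thus contains a window of length $\sqrt{T_j}$ on which this integral tends to zero. Move its center to $t=0$ and apply Step 1. Some nodes converge to an upward jump of the limit, where $z=z^*$. This is a contradiction.

**Step 3.** Suppose (1) fails for some $\delta$, which we may take small. Take counterexamples with $\gamma\to0$ and close them by Lemma 3.3(1). The closed paths have excess tending to zero. By repeating them a slowly growing number of times, we can also make their lengths tend to infinity.

Choose any arc of each closed path, and let it start at $t=0$. Step 1 applies. Take nodes converging to upward jumps $t^-<-2$ and $t^+>2$ of the limit. By Lemma 3.3(1), the rest of the closed path has excess at least $-o(1)$. So the part between these nodes has excess at most $o(1)$.

The integral term of this part tends to $-2\kappa(t^+-t^-)$. Hence it eventually has at most $2(t^+-t^-)$ arcs, which is the number of arcs of the limit. The arcs therefore correspond one to one, with equal types and converging lengths. In particular, the chosen arc lies in a cycle whose data tend to $(z^*,a^*)$.

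Since the choice was arbitrary, the closed paths eventually consist of cycles within $\delta$ of $(z^*,a^*)$. As $z^0(\alpha)\ne z^*$, the original paths begin and end at ends of these cycles. This is a contradiction. $\square$

**Lemma 3.5.** *There is a polynomial $W$ of degree at most two such that the function*

$$\mathcal E(z,a)+W(\Pi(z,a))-W(z)$$

*of the data of a cycle has value zero, gradient zero and positive definite Hessian at $(z^*,a^*)$.*

*Proof.* By controllability, $\Pi-z$ is a submersion at $(z^*,a^*)$. Its zero set is the surface of closed cycles. On this surface $a=\tau a^*$, the pair $(\tau,\bar z)$ is a coordinate system, and

$$\mathcal E=\tau(\Phi(\tau)+\bar z^2). \tag{3.5}$$

So there is a vector $\psi$ for which $\mathcal L=\mathcal E+\langle\psi,\Pi-z\rangle$ is critical at $(z^*,a^*)$. Let $H$ be the quadratic term of its Taylor expansion. We verify the hypothesis of Lemma 2.2(1). For $\vartheta=0$ it follows from (3.5).

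Let $\vartheta\in(0,2\pi)\setminus\{\pi\}$ satisfy $M\vartheta\in2\pi\mathbb Z$ for a positive integer $M$, and let $s,r\in\mathbb C$. For small real $h$, place the upward and downward jumps of $v$ at

$$j+h\operatorname{Re}(se^{\mathrm ij\vartheta}),\qquad j+\alpha+h\operatorname{Re}(re^{\mathrm ij\vartheta}),\qquad j\in\mathbb Z,$$

respectively. This control has period $M$ and mean zero. With $\bar z=0$, it defines a closed string of $M$ cycles that depends smoothly on $h$.

The construction commutes with shifts of $j$. So the derivative at $h=0$ of the data of the $j$-th cycle is $\operatorname{Re}((\xi,\nu)e^{\mathrm ij\vartheta})$, where

$$\nu=(r-s,\ e^{\mathrm i\vartheta}s-r),\qquad \xi=(e^{\mathrm i\vartheta}-\mathcal A)^{-1}\mathcal B\nu .$$

For each $\vartheta\in(0,2\pi)$, these formulas parametrize all solutions of $e^{\mathrm i\vartheta}\xi=\mathcal A\xi+\mathcal B\nu$. Summing $\mathcal L$ over the string gives

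$$\mathcal E=\tfrac M2H(\xi,\nu)h^2+O(h^3).$$

For $\omega\in\{\vartheta,\vartheta-2\pi\}$, a direct computation gives $\hat v(\omega)=\frac h2(re^{-\mathrm i\omega\alpha}-s)+O(h^2)$. Since $\tau=1$, inequality (3.2) yields

$$H(\xi,\nu)\ge\frac{c_k}2\sum_{\omega\in\{\vartheta,\vartheta-2\pi\}}\phi_0(\omega)\,|re^{-\mathrm i\omega\alpha}-s|^2 .$$

By continuity this holds for all $\vartheta\in(0,2\pi)$. The right side is positive for $(s,r)\ne0$, because $e^{2\pi\mathrm i\alpha}\ne1$.

Lemma 2.2 now provides $P$, and we take $W(z)=\langle\psi,z\rangle+P(z-z^*)$. $\square$

## 4. PERIODIC PAIRS

Assume (A1) and (A2), and define

$$\ell=\Big(\frac{\varepsilon}{k\beta\Gamma}\Big)^{1/(2k+1)}. \tag{4.1}$$

Substitute

$$t=\ell\tilde t,\qquad z_j=\ell^{k+1-j}\tilde z_j,\qquad \eta=\ell^k\tilde\eta,\qquad w=\ell^k\tilde w .$$

We drop the tildes and work in these variables unless stated otherwise. The statements of Theorems 5.3 and 6.1 and Corollary 5.4 use the original variables. The system and the running cost become

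$$z'=Zz+v_ie_k+r_\ell,\qquad \eta'=\ell q_\ell,\qquad h_\ell=L^*/(\beta\ell^{2k}),$$

and each arc costs $\kappa$. On the whole rescaled set $K\times U$, for $\ell\le1$, (A2) gives

$$\begin{gathered}|r_{\ell,j}|\le C\ell|w|\quad(j<k),\qquad |r_{\ell,k}|\le C\min\{1,\ell(|z|+\rho)\},\\ |q_\ell|\le C\rho,\qquad h_\ell\ge c\rho^2 .\end{gathered} \tag{4.2}$$

On bounded sets, and for each type, Taylor's formula in $\ell$ shows that these functions extend smoothly to $\ell=0$, with

$$r_0=0,\qquad q_0=A_0\eta+b_0z_1+B_iw,\qquad h_0=z_1^2+\beta^{-1}Q_i(\eta,w) \tag{4.3}$$

for some matrices $B_i$. If $u_i$ is isolated, then $w=0$ on such sets for small $\ell$, and this variable is omitted.

The data of a cycle are now $\zeta=(z,\eta,a,w_1,w_0)$, where $\xi=(z,\eta)$ is the initial state and $w_i$ is the value of $w$ on the arc of type $i$. Put $\zeta^*=(z^*,0,a^*,0,0)$. With $z^+$ the final value of $z$, define

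$$\tau(\zeta)=a_1+a_0,\qquad \mathcal C_\ell(\zeta)=\int h_\ell\,dt+2\kappa,\qquad G_\ell(\zeta)=\Big(z^+-z,\ \int q_\ell\,dt\Big).$$

These functions are smooth in $(\ell,\zeta)$ near $(0,\zeta^*)$. For $\ell>0$, the cycle is closed exactly when $G_\ell(\zeta)=0$.

**Lemma 4.1.** *There are $\delta_0\in(0,\frac12\min\{\alpha,1-\alpha\})$ and smooth functions $\zeta_{\ell,\sigma},\psi_{\ell,\sigma},\mu_{\ell,\sigma},\lambda_{\ell,\sigma}$ of $(\ell,\sigma)$ near $(0,1)$, equal to $\zeta^*,0,0,\lambda_0$ at $(0,1)$, with the following properties. We have $G_\ell(\zeta_{\ell,\sigma})=0$ and $\tau(\zeta_{\ell,\sigma})=\sigma$. The function*

$$\Lambda_{\ell,\sigma}(\zeta)=\mathcal C_\ell(\zeta)+W(z^+)-W(z)+\langle(\psi_{\ell,\sigma},\mu_{\ell,\sigma}),G_\ell(\zeta)\rangle-\lambda_{\ell,\sigma}\tau(\zeta)$$

*satisfies, for $|\zeta-\zeta^*|\le\delta_0$,*

$$c|\zeta-\zeta_{\ell,\sigma}|^2\le\Lambda_{\ell,\sigma}(\zeta)-\Lambda_{\ell,\sigma}(\zeta_{\ell,\sigma})\le C|\zeta-\zeta_{\ell,\sigma}|^2 . \tag{4.4}$$

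*Moreover, $\Lambda_{\ell,\sigma}(\zeta_{\ell,\sigma})=0$ at a smooth value $\sigma=\sigma_\ell=1+O(\ell)$.*

*Proof.* At $\ell=0$, with multipliers $(0,0,\lambda_0)$, the function $\Lambda$ is that of Lemma 3.5 plus $\beta^{-1}\sum_ia_iQ_i(\eta,w_i)$. It is therefore critical at $\zeta^*$, with positive definite Hessian.

The derivative of $(G_0,\tau)$ at $\zeta^*$ is onto. Indeed, $z^+-z$ is a submersion. On its zero set, with $w_0=w_1=0$, we can use the coordinates $(\tau,\bar z,\eta)$. There $\int q_0=\tau(A_0\eta+b_0\bar z)$, and the matrix $(A_0\ \ b_0)$ has full row rank.

The system $\nabla_\zeta\Lambda=0$, $G_\ell=0$, $\tau=\sigma$ thus has an invertible Jacobian with respect to $\zeta$ and the multipliers. The implicit function theorem gives the smooth solutions, and continuity of the Hessian gives (4.4).

Put $m_\ell(\sigma)=\mathcal C_\ell(\zeta_{\ell,\sigma})$. The stationarity equation gives $m_\ell'(\sigma)=\lambda_{\ell,\sigma}$. Hence

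$$\Lambda_{\ell,\sigma}(\zeta_{\ell,\sigma})=m_\ell(\sigma)-\sigma m_\ell'(\sigma).$$

By (4.4), $m_0(\sigma)$ is the local minimum of $\mathcal C_0$ under the constraints. By (3.5) and (4.3), it equals $\Gamma\sigma^{2k+1}+2\kappa$. So at $\ell=0$ the last display is $2\kappa(1-\sigma^{2k+1})$, which has a simple zero at $\sigma=1$. $\square$

We call a cycle *good* if $|\zeta-\zeta^*|<\delta_0$. Good cycles are admissible for small $\ell$. When $\sigma=\sigma_\ell$, we drop the second index and write $\zeta_\ell,\xi_\ell,\psi_\ell,\mu_\ell,\lambda_\ell,\Lambda_\ell$.

In the original variables, repeating the cycle $\zeta_{\ell,\sigma}$ gives a pulse pair $(x^\tau,u^\tau)$ of period $\tau=\ell\sigma$. Set

$$\tau_\varepsilon=\ell\sigma_\ell,\qquad I_\varepsilon=I^*+\beta\ell^{2k}\lambda_\ell,\qquad \mathcal O_\varepsilon=x^{\tau_\varepsilon}(\mathbb R). \tag{4.5}$$

Since $\mathcal C_\ell(\zeta_\ell)=\lambda_\ell\sigma_\ell$, the mean cost of $(x^{\tau_\varepsilon},u^{\tau_\varepsilon})$ is $I_\varepsilon$.

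**Lemma 4.2.** *For each small $\ell>0$ there are $n_0\in\mathbb N$ and $\delta_2,C>0$ with the following property. Let $\xi',\xi''$ be within $\delta_2$ of $\xi_\ell$, let $|\sigma-\sigma_\ell|\le\delta_2$, and let $q\ge2n_0$ be an integer. Then a string of $q$ good cycles $\zeta^j$, of total length $q\sigma$, joins $\xi'$ to $\xi''$ and satisfies*

$$\sum_j|\zeta^j-\zeta_{\ell,\sigma}|^2\le C\big(|\xi'-\xi_{\ell,\sigma}|^2+|\xi''-\xi_{\ell,\sigma}|^2\big).$$

*Proof.* Take $n_0=\lceil1/\ell\rceil$. In the original variables, $n_0$ periods of $(x^{\tau_\varepsilon},u^{\tau_\varepsilon})$ last $1+O(\ell)$. The derivative of the final state with respect to an interior switching time $t_j$ is, up to sign, the jump of $F$ at $t_j$ transported by the linearized flow.

As $\ell\to0$, the state tends to $x^*$ and the two control values tend to $u_0,u_1$. The proportion of time of type $1$ tends to $\alpha$. So $F_x$ tends weakly-$*$ to $A$, and the transition matrices converge uniformly. The above derivatives are thus uniformly close to $\pm e^{(1-t_j)A}b$, while the $t_j$ become dense in $[0,1]$. By (A1), they span $\mathbb R^n$ for small $\ell$.

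Fix such an $\ell$. By the implicit function theorem, we can join $\xi'$ to $\xi_{\ell,\sigma}$ by moving the interior nodes of $n_0$ copies of $\zeta_{\ell,\sigma}$ by $O(|\xi'-\xi_{\ell,\sigma}|)$. This is uniform in $\sigma$ near $\sigma_\ell$. Join $\xi_{\ell,\sigma}$ to $\xi''$ in the same way, and insert $q-2n_0$ copies of $\zeta_{\ell,\sigma}$ in between. $\square$

## 5. MEAN SQUARE TURNPIKE PROPERTY

We now pass from (4.4) to a global inequality. As for paths, we allow superfluous nodes in admissible pairs, since they only raise the cost. Define

$$\mathcal E_\ell=\int\big(h_\ell+\langle\mu_\ell,q_\ell\rangle-\lambda_\ell\big)dt+\kappa N,\qquad V(z)=W(z)+\langle\psi_\ell,z\rangle .$$

We write $[V]$ for the final value of $V$ minus its initial value. On a good cycle, $\mathcal E_\ell+[V]=\Lambda_\ell(\zeta)$. In the original variables,

$$J_T^\varepsilon-I_\varepsilon T=\beta\ell^{2k+1}\mathcal E_\ell-\big[S+\beta\ell^k\langle\mu_\ell,\eta\rangle\big], \tag{5.1}$$

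and the bracket is bounded because $K$ is compact. Since $\mu_\ell=O(\ell)$, (4.2) gives, for small $\ell$,

$$h_\ell+\langle\mu_\ell,q_\ell\rangle-\lambda_\ell\ge\tfrac c2\rho^2-\lambda_0-1 . \tag{5.2}$$

**Lemma 5.1.** *Consider a sequence of admissible pairs with $\ell\to0$, with $\mathcal E_\ell$ bounded above, and with lengths tending to a positive finite limit. Along a subsequence:*

- *the number and types of the arcs are constant, and their lengths converge;*
- *$z$ converges uniformly to a path of (3.1) with the limit arcs;*
- *$\eta$ converges uniformly to a constant, and $w$ converges on every arc of positive limit length.*

*The limit satisfies*

$$\mathcal E+\beta^{-1}\int Q_i(\eta,w)\,dt\le\liminf\mathcal E_\ell . \tag{5.3}$$

*Proof.* By (5.2), $N$ is bounded and $\rho$ is bounded in $L^2$. By (4.2), $r_\ell$ is bounded in $L^2$, so $z(t)=e^{tZ}z(0)+O(1)$. The $L^2$ bound on $z_1$ then bounds $z$ uniformly.

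A second use of (4.2) shows that $r_\ell$ and $\eta'$ tend to zero in $L^2$. As $w$ is constant on each arc, all the convergence statements follow.

On arcs of positive limit length, the integrals in $\mathcal E_\ell$ converge by (4.3). By (5.2), the integrals over the other arcs have nonnegative lower limit. $\square$

Given $\delta_1>0$, call a node *marked* if $|z-z^*|<\delta_1$ there. Cut an admissible pair into pieces at all its marked nodes. A piece is a *defect* unless it is a string of good cycles with both ends marked. Put

$$\mathcal D=\sum_{\text{cycles outside defects}}|\zeta-\zeta_\ell|^2+\sum_{\text{defects}}(1+\text{length}).$$

**Lemma 5.2.** *There are $\delta_1,c,C>0$ such that, for all small $\ell$, every admissible pair satisfies*

$$\mathcal E_\ell\ge c\,\mathcal D-C. \tag{5.4}$$

*If both its ends are marked, then*

$$\mathcal E_\ell+[V]\ge c\,\mathcal D. \tag{5.5}$$

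*Proof.*

**Step 1.** We choose the constants. Take $\gamma<\min\{1,\kappa\}$ from Lemma 3.4(1), with $\delta=\delta_0/2$. Decrease it so that

$$|a-a^*|\le\delta_0/2,\quad \beta^{-1}\sum_ia_iQ_i(\eta,w_i)\le2\gamma\quad\Longrightarrow\quad|(\eta,w_1,w_0)|<\delta_0/2 .$$

Take $\delta_1\le\gamma$ so small that paths with both ends within $\delta_1$ of $z^*$ have $\mathcal E\ge-\gamma$. We also require $|[V]|\le\gamma/2$ between marked nodes, for all small $\ell$. Finally, take $T_0$ from Lemma 3.4(2), with $\delta=\delta_1$ and $M=\kappa+1$.

**Step 2.** For small $\ell$, a pair with length in $[T_0,2T_0]$ and no marked interior node has $\mathcal E_\ell>\kappa+1$. Otherwise Lemma 5.1 would give a path contradicting the choice of $T_0$.

Cut a piece of length $T\ge T_0$ into $\lfloor T/T_0\rfloor$ equal parts. Each cut adds at most $\kappa$, so the piece satisfies

$$\mathcal E_\ell\ge\lfloor T/T_0\rfloor . \tag{5.6}$$

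Together with (5.2), this gives $\mathcal E_\ell\ge c(1+T)-C$ for a piece of any length $T$.

**Step 3.** For small $\ell$, a defect with marked ends and length at most $T_0$ has $\mathcal E_\ell>\gamma$. Suppose not, and take a sequence of counterexamples. Their lengths are bounded away from zero, by (5.2) and $\gamma<\kappa$. So Lemma 5.1 applies.

By (5.3), the limit has $-\gamma\le\mathcal E\le\gamma$ and $\beta^{-1}\int Q_i\le2\gamma$. By Step 1, it is a string of cycles with $|\zeta-\zeta^*|<\delta_0$. The same then holds for the late terms of the sequence, which is a contradiction.

**Step 4.** By Steps 2 and 3, a defect with marked ends and length $T$ satisfies

$$\mathcal E_\ell+[V]\ge\tfrac12\max\{\gamma,\lfloor T/T_0\rfloor\}\ge c(1+T).$$

For good cycles we have (4.4). Summation gives (5.5). At most two pieces have an unmarked end, and Step 2 applies to them. This gives (5.4). $\square$

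For the finite horizon problem we need one more assumption.

**(A3)** Each point of the compact set $X$ can be steered to $x^*$ in finite time by a relaxed control, along a trajectory in $\operatorname{int}K$.

**Theorem 5.3.** *Let (A1) and (A2) hold. There is $\varepsilon_0>0$ such that the following statements hold for each $\varepsilon\in(0,\varepsilon_0]$.*

1. *There are $c_\varepsilon,C_\varepsilon>0$ such that, for every $T>0$ and every admissible pair,*
$$J^\varepsilon_T(x,u)\ge I_\varepsilon T-C_\varepsilon+c_\varepsilon\int_0^T\operatorname{dist}(x(t),\mathcal O_\varepsilon)^2dt .$$
2. *The pulse pair $(x^{\tau_\varepsilon},u^{\tau_\varepsilon})$ has mean cost $I_\varepsilon$. Every periodic admissible pair that is not a time shift of it has strictly larger mean cost.*
3. *If (A3) holds, then $P_\varepsilon(x_0,T)$ has a solution for all $x_0\in X$ and $T>0$. It has the mean square turnpike property at $\mathcal O_\varepsilon$.*

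*Moreover, with $\ell$ given by (4.1),*

$$\tau_\varepsilon=\ell+O(\ell^2),\qquad I_\varepsilon=I^*+(2k+1)\beta\Gamma\ell^{2k}+O(\ell^{2k+1})\qquad(\varepsilon\to0).$$

*Proof.* The expansions follow from (4.5). From now on $\varepsilon$ is fixed, and constants may depend on it.

On a good cycle, the distance to $\mathcal O_\varepsilon$ is at most $C|\zeta-\zeta_\ell|$. On defects it is bounded. So (1) follows from (5.1) and (5.4).

Suppose a periodic pair has mean cost at most $I_\varepsilon$. By (5.1) and (5.4), $\mathcal D$ stays bounded over any number of periods. Thus the pair has a marked node, and its decomposition into pieces is periodic. Boundedness of $\mathcal D$ now excludes defects between marked nodes and forces every cycle to equal $\zeta_\ell$. This proves (2).

By (A1), the relaxed system is locally controllable at $x^*$ [11]. For small $\ell$, (A3) therefore lets us steer each $x_0\in X$ to the state $\xi_\ell$ by a relaxed control, inside $\operatorname{int}K$. Relaxed trajectories are uniform limits of trajectories of piecewise constant controls [24]. Hence one piecewise constant control steers a whole neighborhood of $x_0$ admissibly to within $\delta_2$ of $\xi_\ell$.

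By compactness of $X$ and Lemma 4.2, we reach $\xi_\ell$ from $X$ in bounded time and with a bounded number of arcs. Following the pulse pair afterwards, and truncating at $T$, gives

$$\inf J_T^\varepsilon\le I_\varepsilon T+C,\qquad x_0\in X,\ T>0. \tag{5.7}$$

For fixed $T$, a minimizing sequence has a bounded number of arcs. Compactness of $K$ and $U$ gives a minimizer. Finally, (1) and (5.7) prove (3). $\square$

**Corollary 5.4.** *Let (A1) and (A2) hold, and let $\nu$ be sufficiently large. Among the periodic admissible pairs with at most $\nu$ switchings per unit time on average, the mean of $L$ has a unique minimizer up to a time shift. It is a pulse pair of period $2/\nu$.*

*Proof.* The period $\tau_\varepsilon$ is continuous in $\varepsilon$ and tends to zero with it. Choose $\varepsilon$ with $\tau_\varepsilon=2/\nu$ and apply Theorem 5.3(2). $\square$

## 6. EXPONENTIAL TURNPIKE PROPERTY

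**Theorem 6.1.** *Let (A1), (A2) and (A3) hold. For each sufficiently small $\varepsilon>0$, Problem $P_\varepsilon(x_0,T)$ has the exponential turnpike property (1.2)–(1.3) with respect to the pulse pairs of Section 4. Outside initial and final intervals whose lengths are bounded independently of $T$ and $x_0\in X$, every optimal pair is a string of good cycles. The constants may depend on $\varepsilon$.*

*Proof.* Fix a small $\ell$, and let $T$ denote the rescaled horizon. Bounded horizons are covered by taking $\tau_T=\tau_\varepsilon$ and enlarging $C_*$, so let $T$ be large. Write $\zeta(\sigma)=\zeta_{\ell,\sigma}$. Since $\zeta_\ell\to\zeta^*$, we may decrease $\delta_2$ so that all nodes with $|\xi-\xi_\ell|\le\delta_2$ are marked.

**Step 1.** There are no defects in the middle of the horizon.

Let $t'<t''$ be nodes of an optimal pair whose states $\xi',\xi''$ are within $\delta_2$ of $\xi_\ell$, with $t''-t'$ large. Put

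$$q=\lfloor(t''-t')/\sigma_\ell\rfloor,\qquad \sigma=(t''-t')/q=\sigma_\ell+O(1/q).$$

Lemma 4.2 gives a competitor on $[t',t'']$ with the same ends. By optimality and (5.1), its value of $\mathcal E_\ell+[V]$ is at least that of the optimal pair. Apply (5.5) to the optimal pair, and the upper bound in (4.4) to the competitor. We obtain

$$\mathcal D|_{[t',t'']}\le C\Big(|\xi'-\xi_\ell|^2+|\xi''-\xi_\ell|^2+\frac1{t''-t'}\Big). \tag{6.1}$$

By (5.1), (5.4) and (5.7), we have $\mathcal D\le C_1$ on $[0,T]$. The defects thus have total length at most $C_1$. For any $\delta>0$, at most $C_1/\delta^2$ of the other cycles have $|\zeta-\zeta_\ell|>\delta$. So we can choose $t'\le T_\delta$ and $t''\ge T-T_\delta$ with states within $\delta$ of $\xi_\ell$, where $T_\delta$ is independent of $T$ and $x_0$.

Fix $\delta$ small. For large $T$, (6.1) shows that $[t',t'']$ contains no defect. It is a string of good cycles $\zeta^0,\dots,\zeta^M$, all within $\delta_2/2$ of $\zeta_\ell$. The number $M$ is comparable to $T$.

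**Step 2.** The cycles approach one closed cycle at a geometric rate.

We use a hole-filling iteration. For $0\le i\le j\le M$, put

$$D(i,j)=\min_{|\sigma-\sigma_\ell|\le\delta_2}\ \sum_{r=i}^j|\zeta^r-\zeta(\sigma)|^2 .$$

Let $j-i\ge2n_0$, let $\sigma$ attain this minimum, and let $\bar\sigma$ be the mean length of $\zeta^i,\dots,\zeta^{j-1}$. Then $|\bar\sigma-\sigma_\ell|\le\delta_2$. Since $\tau(\zeta(\sigma))=\sigma$,

$$|\bar\sigma-\sigma|^2\le\frac{2D(i,j)}{j-i}. \tag{6.2}$$

Lemma 4.2, with parameter $\bar\sigma$, gives a competitor for these $j-i$ cycles. It has the same ends, the same number of cycles and the same total length. The sum of $\Lambda_{\ell,\bar\sigma}-\mathcal C_\ell$ over a string depends only on its ends and its length. Optimality and (4.4) therefore give

$$\sum_{r=i}^{j}|\zeta^r-\zeta(\bar\sigma)|^2\le C\big(|\zeta^i-\zeta(\bar\sigma)|^2+|\zeta^j-\zeta(\bar\sigma)|^2\big).$$

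Using (6.2), we get, with some $C_2\ge1$,

$$D(i,j)\le C_2\Big(|\zeta^i-\zeta(\sigma)|^2+|\zeta^j-\zeta(\sigma)|^2+\frac{D(i,j)}{j-i}\Big).$$

The first two terms in the parentheses sum to at most $D(i,j)-D(i+1,j-1)$. Hence

$$D(i+1,j-1)\le\Big(1-\frac1{2C_2}\Big)D(i,j)\qquad\text{if }j-i\ge\max\{2n_0,2C_2\}.$$

It follows that $D(i,M-i)\le Ce^{-2\gamma_1i}$ for some $\gamma_1>0$ and all $i\le M/2$. For the last boundedly many values of $i$, we use the monotonicity of $D$.

Let $i_*=\lfloor M/2\rfloor$ and $\sigma_T=\tau(\zeta^{i_*})$. Every window $[i,M-i]$ contains $i_*$. So its minimizing $\sigma$ is within $Ce^{-\gamma_1i}$ of $\sigma_T$. Therefore

$$|\zeta^r-\zeta(\sigma_T)|\le Ce^{-\gamma_1\min\{r,M-r\}},\qquad0\le r\le M. \tag{6.3}$$

**Step 3.** We estimate the period.

Put $d=|\sigma_T-\sigma_\ell|$. Apply (6.1) between the initial nodes of the cycles with indices $\lfloor M/4\rfloor$ and $\lfloor3M/4\rfloor$. With (6.3), this gives

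$$Md^2\le C\big(d^2+Me^{-\gamma_1M/2}+M^{-1}\big).$$

Thus $d\le C/M$ for large $M$. This is (1.2), with $\tau_T=\ell\sigma_T$.

**Step 4.** We estimate the phase.

Let $t_r$ be the initial time of $\zeta^r$. Summing (6.3) from $i_*$ to $r$ gives

$$|t_r-t_{i_*}-(r-i_*)\sigma_T|\le Ce^{-\gamma_1\min\{r,M-r\}} .$$

Take $t_T=\ell t_{i_*}$. On the $r$-th cycle, the initial state, the control values and the switching times differ from those of the shifted pulse pair by at most $Ce^{-\gamma_1\min\{r,M-r\}}$. The same bound follows for the states in the uniform norm and for the controls in $L^1$.

For $t$ in this cycle, we have $r\ge ct-C$ and $M-r\ge c(T-t)-C$. This proves (1.3) on $[t',t'']$. The two remaining intervals have bounded length and are covered by enlarging $C_*$. $\square$

## 7. EXAMPLES

**Example 7.1.** Consider the problem $\dot x=u$, $L=x^2+u^4-8u^2$ of [12, Example 7.1]. Take $K=[-1,1]$, $U=[-3,3]$ and a compact set $X\subset(-1,1)$. Here $x^*=0$ and $\theta^*=\frac12(\delta_{-2}+\delta_2)$.

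Proposition 2.1(2) applies with $k=1$, $\beta=16$ and $\Gamma=1/192$, and (A3) holds. For small $\varepsilon$, the relaxed turnpike is replaced by a pulse pair of period $\tau_\varepsilon\sim(12\varepsilon)^{1/3}$.

**Example 7.2.** Consider a pendulum with two available torques,

$$\ddot y=\sin y+u,\qquad u\in\{u_0,u_1\},\qquad L=(y-y^*)^2,$$

where $u_0<-\sin y^*<u_1$. Let $K$ be a compact neighborhood of $(y^*,0)$, and define $\alpha$ by $(1-\alpha)u_0+\alpha u_1=-\sin y^*$. Then (A1) and (A2) hold with $k=2$, $S=0$ and

$$z=\frac{(y-y^*,\dot y)}{u_1-u_0},\qquad \beta=(u_1-u_0)^2,\qquad \Gamma=\frac{\alpha^2(1-\alpha)^2(1+2\alpha-2\alpha^2)}{720}.$$

For small $\varepsilon$, the unique optimal periodic motion has two switchings per period, and its period is of order $\varepsilon^{1/5}$. It is an exponential turnpike, in the sense of Definition 1.2, for every $X$ satisfying (A3).

**Example 7.3.** Let $\dot x=u\in\{-1,1\}$, $L=x^2$, $K=[-1,1]$ and $x_0=0$. A trajectory with $N$ arcs spends time at most $(2N-1)r$ in $(-r,r)$. Hence

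$$\int_0^Tx^2dt\ge\frac{T^3}{3(2N-1)^2},$$

with equality only for the zigzags between $\pm T/(2N-1)$.

For small $\varepsilon$ and large $T$, the optimal trajectories are therefore zigzags of period $4T/(2N-1)$, with $N$ comparable to $T$. If $T=j\tau_\varepsilon/2$ for an integer $j$, the ratio of this period to $\tau_\varepsilon$ is $2j/(2N-1)$. It differs from $1$ by at least $1/(2N-1)$.

On the other hand, (1.3) near $t=T/2$ forces $\tau_T$ to be exponentially close to the period of the zigzag. This proves Remark 1.3.

## 8. CONCLUDING REMARKS

Under (A1)–(A3), a small switching cost turns a two-atom relaxed turnpike into an exactly periodic one, with a single pulse per period. The optimal periodic orbit is obtained from a smooth finite-dimensional problem for one cycle, with no search over switching sequences.

The threshold $\varepsilon_0$ comes from compactness and is not explicit. We have not shown that the rate $\lambda_*$ can be chosen independently of $\varepsilon$. Equilibrium measures with three or more atoms, and equilibria on the boundary of $K$, are not covered. For three or more atoms the limit control can be vector valued, and the count of zeros in Lemma 3.1 no longer applies.

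## APPENDIX A. PROOF OF PROPOSITION 2.1

*Proof.* **1.** Since $b\ne0$, there are local coordinates centered at $x^*$ in which $F(\cdot,u_1)-F(\cdot,u_0)=e_1$. Cutting off their nonlinear part in a small ball makes them global, without changing them near $x^*$. Near the origin we then have

$$F(x,u_i)=\bar F(x)+v_ie_1,\qquad \bar F(0)=0 .$$

The numbers $L^*(0,u_i)$ are nonnegative and have $\theta^*$-mean zero, so both vanish. Hence $L^*(x,u_i)=H_i(x)+O(|x|^3)$, with $H_i$ positive definite quadratic forms. Put $\bar H=(1-\alpha)H_0+\alpha H_1$, so that $H_i=\bar H+v_i(H_1-H_0)$.

Choose a cubic form $S_3$ with $\partial_1S_3=H_0-H_1$. Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$, supported in $\{|x|\le\delta\}$, and with $|x||\nabla\chi|\le\delta$. A slowly varying function of $\log|x|$ has these properties.

Replace $S$ by $S+\chi S_3$. On the support of $\chi$, the function $L^*(x,u_i)$ becomes

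$$(1-\chi)H_i+\chi\bar H+O(\delta|x|^2).$$

For the other values of $u$, it changes by $O(\delta^2)$. So the lower bound persists for small $\delta$. Near the origin, we now have $L^*(x,u_i)=\bar H(x)+O(|x|^3)$.

Put $\eta=(x_2,\dots,x_n)$ and complete the square:

$$\bar H=\beta(x_1+l(\eta))^2+Q(\eta),$$

with $l$ linear. For $z_1=x_1+l(\eta)$ and $Q_i=Q(\eta)+|w|^2$, conditions (2.1) and (2.2) hold near $(0,u_0)$ and $(0,u_1)$. Elsewhere $\rho$ is bounded away from zero, and the remainder estimates follow from compactness.

**2.** We write $x$ for $x-x^*$, so that $\dot x=Ax+v_ib+Bw$. The last hypothesis implies $Y\ne0$. By controllability, $k$ is well defined and $k\le n$.

Let $\eta:\mathbb R^n\to\mathbb R^{n-k}$ be linear, with kernel $\operatorname{span}(b,\dots,A^{k-1}b)$. Let $l$ be any linear form such that

$$l(A^jb)=0\quad(0\le j<k-1),\qquad l(A^{k-1}b)=1, \tag{A.1}$$

and put $z_j=l(A^{j-1}x)$. Then $(z,\eta)$ are linear coordinates. Both $\eta(Ax)$ and $Yx$ vanish on

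$$\{z_1=0,\ \eta=0\}=\operatorname{span}(b,\dots,A^{k-2}b).$$

Thus (2.1) holds, and $Yx=Y_0\eta+y_0z_1$ with $y_0=YA^{k-1}b\neq0$.

Suppose that $\mathrm i\omega\eta=A_0\eta+b_0z_1$ and $Y_0\eta+y_0z_1=0$. Setting $z_j=(\mathrm i\omega)^{j-1}z_1$ gives, for a suitable $v$, a solution of $\mathrm i\omega x=Ax+bv$ with $Yx=0$. Hence $(z_1,\eta)=0$. By Lemma 2.2(2), there is a quadratic form $P$ with

$$|Yx|^2+\langle\nabla P(\eta),A_0\eta+b_0z_1\rangle\ge c_2(z_1^2+|\eta|^2),\qquad c_2>0.$$

For $S=\langle\psi^*,x\rangle$, the hypotheses on $f$ and $g$ give $L^*\ge c_1(|Yx|^2+|w|^2)$ on $K\times U$, with $c_1>0$. For $S=\langle\psi^*,x\rangle+\delta P(\eta)$ and $0<\delta\le c_1$, we therefore get

$$L^*\ge\delta c_2(z_1^2+|\eta|^2)+c_1|w|^2-C\delta|\eta||w| .$$

For small $\delta$ this is at least $c\rho^2$.

The function $L^*$ depends only on $(z_1,\eta,u)$. Its quadratic term at each atom has no $z_1w$ part, and its $(z_1,\eta)$ part is the same at both atoms. Completing the square in $z_1$ amounts to adding a linear function of $\eta$ to $l$. This preserves (A.1), and hence (2.1). It removes the $z_1\eta$ part and gives (2.2). At an isolated atom, the dependence of $Q_i$ on $w$ may be taken to be $|w|^2$. $\square$
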